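\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Fact}[Thm]{Fact}
\newtheorem{Def}{Definition}
\newtheorem*{ThmExact}{Theorem~\ref{thm:exact}}
\newtheorem*{ThmApprox}{Theorem~\ref{thm:approx}}
\newtheorem*{PropNet}{Proposition~\ref{prop:net}}
\newtheorem*{ThmClassical}{Theorem~\ref{thm:classical}}

\newcommand\ket[1]{|#1\rangle}
\newcommand\E{\mathbb{E}}
\newcommand\mbR{\mathbb{R}}
\newcommand\mbF{\mathbb{F}}
\newcommand\tr{\mathtt{tr}}
\newcommand\qcorr{\mathsf{QCorr}}
\newcommand\rcorr{\mathsf{RCorr}}
\newcommand\wyn{\mathsf{CI}}
\newcommand\lo{\mathrm{lo}}

\begin{document}

\title{Multipartite Correlation Complexity Is Not Determined by Bipartite Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum correlation complexity of a state is the least number of shared qubits from which the parties can produce it locally. Jain, Wei, Yao and Zhang showed that for a multipartite pure state it is determined by the bipartite cuts. We show that this fails for mixed states, and already for classical distributions. Fix the number $k\ge3$ of parties, and view the cost of a distribution as a function of how the parties are grouped. This function is monotone, since splitting a group cannot lower the cost. We prove the following converses, each up to factors depending only on $k$.
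\begin{enumerate}
\item Every monotone function with values at least $1$ is the exact quantum correlation complexity of an explicit distribution. In particular, the PSD-rank of a tensor is not bounded by any function of the PSD-ranks of its flattenings.

\item Every monotone function with values in $[\log n,n]$ is realized on $\mathrm{poly}(n)$ bits, with lower bounds that tolerate an inverse-polynomial error. Thus $k$ parties can need exponentially more qubits than they would if any two of them were merged.

\item Every monotone function with values in $[\log n,n]$ is also the classical correlation complexity, and the Wyner common information, of a distribution on $O(n)$ bits. These lower bounds tolerate a small constant error and hold per copy for any number of copies, although $O(\log n)$ qubits generate the distribution exactly. This gives an exponential quantum advantage on a distribution that is classically easy across every cut.
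\end{enumerate}
The approximate lower bounds follow from two multiparty lifting theorems.
\end{abstract}

\section{Introduction}

Suppose that several distant parties want to output a sample from a joint distribution $P$. Unless $P$ is a product, they must communicate or share a seed in advance, and the smallest size of such a seed is the \emph{correlation complexity} of $P$. For two parties it is the logarithm of the nonnegative rank of $P$ if the seed is classical \cite{Zha12}, and of the PSD-rank if the seed is quantum \cite{JSWZ13}, up to conventions on size. A quantum seed can be exponentially smaller, even when a constant error is allowed \cite{ASTS+03}.

Jain, Wei, Yao and Zhang \cite{JWYZ14} took up the case of $k$ parties. They defined $\qcorr(\rho)$ as the least total number of qubits in a seed that local operations turn into $\rho$, and showed that it is within a factor of $2$ of the quantum communication needed to generate $\rho$. For a pure state with one-party marginals $\rho_1,\dots,\rho_k$ they proved
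\begin{equation}\label{eq:pure}
\qcorr(\ket{\psi})=\sum_{i=1}^k\big\lceil\log_2\mathtt{rank}(\rho_i)\big\rceil .
\end{equation}
The $i$-th term is half the complexity of the cut between party $i$ and the others. So for pure states the multipartite problem reduces to $k$ bipartite ones. For distributions they showed that $\qcorr$ is the logarithm of a tensor version of PSD-rank, up to factors depending on $k$.

This leaves open whether the multipartite problem is ever much harder than all of its bipartite versions. Ordinary rank gives no such example, because the rank of a tensor is at most the product of the ranks of its flattenings. For a mixed state, however, each cut has its own best purification, and there is no evident way to combine them. The same obstacle is noted in \cite{GMSC20} for spin chains.

Gaps between cuts and the whole are known in two neighboring settings. A state can be separable across every cut and still be entangled \cite{BDM+99}. Closer to our question, Draisma, Kushilevitz and Weinreb \cite{DKW11} showed by counting that the randomized and nondeterministic complexities of a three-party function can be exponentially larger than those of its cuts. Their functions, the complements of Latin squares, give no gap for sampling: the flattenings have full rank, and the uniform distribution on the $1$-inputs is exponentially close to a product.

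In this paper we determine, up to constant factors, which relations hold among the complexities of different groupings of the parties.

\begin{Def}
A \emph{grouping} is a partition $\pi$ of $[k]$ into at least two blocks. For a $k$-partite distribution $P$, we write $P^\pi$ for the same distribution with each block regarded as one party. A function $f$ on groupings is \emph{monotone} if $f(\pi)\ge f(\tau)$ whenever $\pi$ refines $\tau$.
\end{Def}

Throughout, $k\ge3$ is fixed, and the constants in $O$, $\Omega$ and $\Theta$ depend only on $k$. All our distributions are given by explicit formulas.

\subsection{Exact quantum correlation complexity}\label{intro:exact}

Merged parties can pool their shares of a seed, so $\pi\mapsto\qcorr(P^\pi)$ is monotone. Our first result is the converse.

\begin{Thm}\label{thm:exact}
For every monotone $f$ with values in $[1,\infty)$, there is a $k$-partite distribution $P$ such that $\qcorr(P^\pi)=\Theta(f(\pi))$ for all groupings $\pi$.
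\end{Thm}

The mechanism is visible with three parties. Let party $i$ output an even number $x_i$ and an odd number $y_{i-1}$, both in $[2^b]$, with indices modulo $3$, and let
\begin{equation}\label{eq:example}
P\ \propto\ (x_1-y_1)^2+(x_2-y_2)^2+(x_3-y_3)^2-1 .
\end{equation}
Any two parties together know one of the three squares. That square is at least $1$, so they can absorb the term $-1$ into it, and every cut costs $O(1)$ qubits. Three separate parties cannot do this, and we show that they need $\Theta(\log b)$ qubits. By the bounds of \cite{JWYZ14}, the tensor \eqref{eq:example} therefore has unbounded PSD-rank, while its flattenings have bounded PSD-rank.

\subsection{Approximate quantum correlation complexity}\label{intro:approx}

\begin{Def}
Let $\rcorr(P)=\lceil\log_2R\rceil$, where $R$ is the least number of product distributions of which $P$ is a mixture. Let $\qcorr_\epsilon(P)$ and $\rcorr_\epsilon(P)$ be the minima of $\qcorr(Q)$ and $\rcorr(Q)$ over distributions $Q$ with $\|P-Q\|_1\le\epsilon$.
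\end{Def}

In \cite{JWYZ14} the error is measured by fidelity. Measuring a state that has fidelity at least $1-\epsilon^2/8$ with $P$ gives a distribution within distance $\epsilon$ of $P$, so our lower bounds apply to that notion as well.

\begin{Thm}\label{thm:approx}
There is a constant $c=c(k)$ with the following property. For all large $n$ and every monotone $f$ with values in $[\log_2n,n]$, there is a $k$-partite distribution $P$ on at most $n^c$ bits such that
\[
\qcorr_\epsilon(P^\pi)=\Theta(f(\pi))
\]
for all groupings $\pi$ and all $0\le\epsilon\le n^{-c}$.
\end{Thm}

Take $f=n$ on the finest grouping and $f=\log_2n$ elsewhere. Then the $k$ parties need $\Omega(n)$ qubits of seed, or of communication, even with error $n^{-c}$. If any two of them merge, $O(\log n)$ qubits suffice with no error. A standard net argument shows that at this error the gap cannot be more than exponential.

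\begin{Prop}\label{prop:net}
Let $q_i$ be the exact quantum correlation complexity of a distribution $P$ across the cut between party $i$ and the others. For every $\epsilon>0$,
\[
\frac1k\,\qcorr_\epsilon(P)\le\rcorr_\epsilon(P)\le1+\sum_{i=1}^k2^{q_i}\log_2(1+4k/\epsilon).
\]
\end{Prop}

Theorem~\ref{thm:approx} rests on a multiparty lifting theorem from sum-of-squares degree (Theorem~\ref{thm:qlift}). The two-party theorem is due to Lee, Raghavendra and Steurer \cite{LRS15}. We use their idea of replacing a factor by a low-degree square that passes one given test, and their knapsack example. In their setting one party holds a table and the other holds pointers into it, so only one factor is replaced. Here a party can hold both, and we have to replace all factors in turn while keeping each of them bounded.

The error in Theorem~\ref{thm:approx} is inverse polynomial. For a small constant error $\epsilon$ we obtain only a gap by a factor $\epsilon^{-\Omega(1)}$. Whether the quantum gap can be exponential at constant error remains open.

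\subsection{Randomized correlation complexity and common information}\label{intro:classical}

For classical seeds we can allow constant error and amortization. Note that $\rcorr$ is also the classical communication needed to sample, up to a constant factor, because the outputs of a protocol are independent given its transcript.

\begin{Def}[\cite{Wyn75,LXC10}]
The \emph{Wyner common information} $\wyn(P)$ is the infimum of $I(W;X_1\cdots X_k)$, where $(X_1,\dots,X_k)\sim P$ and the $X_i$ are independent given $W$.
\end{Def}

\begin{Thm}\label{thm:classical}
There is a constant $\epsilon_0=\epsilon_0(k)>0$ with the following property. For all large $n$ and every monotone $f$ with values in $[\log_2n,n]$, there is a $k$-partite distribution $P$ on $O(n)$ bits such that
\[
\rcorr_\epsilon\big((P^\pi)^{\otimes t}\big)=\Theta(t f(\pi))\qquad\text{and}\qquad\wyn(P^\pi)=\Theta(f(\pi))
\]
for all groupings $\pi$, all $t\ge1$ and all $0\le\epsilon\le\epsilon_0$. Moreover, $\qcorr(P)=O(\log n)$.
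\end{Thm}

With the same two-valued $f$ as before, $k$ classical parties must share a constant fraction of the length of their output. A logarithmic seed suffices if any two of them merge, and it also suffices if they stay apart and share qubits.

The proof uses a second lifting theorem (Theorem~\ref{thm:clift}). It adapts the two-party junta theorem of G\"o\"os, Lovett, Meka, Watson and Zuckerman \cite{GLM+16}, and the density-restoring partitions of G\"o\"os, Pitassi and Watson \cite{GPW17}, to many parties and to Shannon entropy.

\section{Preliminaries}\label{sec:pre}

Logarithms are in base $2$, and ``large'' means larger than a constant depending on $k$. The output of party $i$ is $a_i$, the outputs of the others are $a_{-i}$, and $a=(a_1,\dots,a_k)$. A \emph{product function} has the form $\prod_ih_i(a_i)$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

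\medskip\noindent{\bf Generating distributions.}
If $\qcorr(Q)\le\log r$, then
\begin{equation}\label{eq:seed}
Q(a)=\tr\big(\rho\,(M_1(a_1)\otimes\cdots\otimes M_k(a_k))\big)
\end{equation}
for a state $\rho$ on $(\mathbb{C}^r)^{\otimes k}$ and POVMs $M_i$. The exact complexities $\qcorr$ and $\rcorr$ are subadditive under tensor products, and $\wyn\le\rcorr$. None of our measures increases when the parties discard parts of their outputs. All our quantum upper bounds come from the following lemma.

\begin{Lem}\label{lem:sos}
Suppose that $P(a)=\sum_s|w_s(a)|^2$, where each $w_s$ is a sum of product functions, with $R$ product functions in total. Then $\qcorr(P)\le k\lceil\log R\rceil$. In particular, $\qcorr(P)\le k\,\rcorr(P)$.
\end{Lem}
\begin{proof}
The vector $\sum_{s,a}w_s(a)\ket{a_1,a_1,s}\ket{a_2,a_2}\cdots\ket{a_k,a_k}$ purifies $P$. It is a sum of $R$ product vectors, so its marginals have rank at most $R$, and \eqref{eq:pure} applies. For the last claim, a weighted product distribution is the square of a product function.
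\end{proof}

\noindent{\bf Distributions on graphs.}
A \emph{graph} will mean a directed multigraph on at most $k$ parties, possibly with loops, whose edge set $E$ has size $g$ with $2\le g\le k^2$. By adding idle parties we may assume that there are exactly $k$. Each edge $e$ carries two variables: its tail outputs $x_e$ and its head outputs $y_e$. In our constructions the joint law of these variables does not depend on who outputs them. Merging parties therefore gives the same construction on the graph with the corresponding vertices identified.

Each construction will be cheap if the graph has a loop, and expensive otherwise. For a grouping $\tau$, let $G_\tau$ be the graph with an edge from $i$ to $j$ whenever $i<j$ lie in different blocks of $\tau$. Let $G_\tau^\pi$ be the result of identifying the vertices in each block of $\pi$. Then
\[
G_\tau^\pi\text{ has no loop}\quad\Longleftrightarrow\quad\pi\text{ refines }\tau .
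\]

\begin{Lem}\label{lem:assemble}
Let $\mathsf C$ be $\qcorr$ or $\rcorr$, and let $f\ge f_0>0$ be monotone. For each grouping $\tau$ let $P_\tau$ be a distribution on $G_\tau$. Suppose that $\mathsf C(P_\tau^\pi)=O(f(\tau))$ for all $\pi$, and that $\mathsf C(P_\tau^\pi)=O(f_0)$ if $G_\tau^\pi$ has a loop. Then $P=\bigotimes_\tau P_\tau$ satisfies $\mathsf C(P^\pi)=O(f(\pi))$ for all $\pi$. Moreover, $P^\pi$ is at least as expensive as $P_\pi^\pi$ in each of our measures, for any error and any number of copies.
\end{Lem}
\begin{proof}
There are $O(1)$ factors. If $\pi$ refines $\tau$, then $f(\tau)\le f(\pi)$. Otherwise $G_\tau^\pi$ has a loop, and $f_0\le f(\pi)$. Subadditivity gives the upper bound. For the last claim, discard all factors but $P_\pi$.
\end{proof}

\noindent{\bf Two cited facts.}

\begin{Fact}[Milnor \cite{Mil64}]\label{fact:milnor}
A subset of $\mbR^N$ defined by polynomial equations of degree at most $2$ has at most $2\cdot3^{N-1}$ connected components.
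\end{Fact}

For $h:\{\pm1\}^m\to\mbR$, let $h^{\rm sym}$ be the univariate polynomial of degree at most $m$ whose value at $w\in\{0,\dots,m\}$ is the average of $h$ over the strings with $w$ entries equal to $-1$.

\begin{Fact}[Grigoriev \cite{Gri01}; see also {\cite[Theorem 2.4]{LPWY16}}]\label{fact:knapsack}
If $m$ is odd and $h$ has degree at most $(m-1)/2$, then $(h^2)^{\rm sym}(m/2)\ge0$.
\end{Fact}

We also use two standard inequalities. For a state $\rho$ and a projector $\Pi$, the gentle measurement lemma gives $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{1-\tr(\Pi\rho)}$. For distributions on a set $\mathcal X$, we have $|H(P)-H(Q)|\le\|P-Q\|_1\log|\mathcal X|+1$.

\section{Exact Quantum Correlation Complexity of Multipartite Distributions}

This section proves the result of Subsection~\ref{intro:exact}. Given a graph $G$ and $b\ge2$, let $x_e$ range over the even and $y_e$ over the odd numbers in $[2^b]$. Let $P_G$ be proportional to
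\[
F=\sum_{e\in E}(x_e-y_e)^2-1 .
\]

\begin{Prop}\label{prop:exact}
\emph{(a)} If $G$ has a loop, then $\qcorr(P_G)=O(1)$.
\emph{(b)} For every $G$, $\qcorr(P_G)=O(\log b)$.
\emph{(c)} If $G$ has no loop, then $\qcorr(P_G)\ge\frac12\log b-O(1)$.
\end{Prop}

Part (b) uses the folding trick of \cite{BN01}. Bounds from real algebraic geometry, as in part (c), were applied to the PSD-rank of matrices in \cite{GPT13}.

\begin{proof}
(a) For a loop $e_0$, the function $\sqrt{(x_{e_0}-y_{e_0})^2-1}$ is real and depends on the output of one party. Every other $x_e-y_e$ is a sum of two product functions. Apply Lemma~\ref{lem:sos} with $R\le2g$.

(b) For real $u,v$, with positive and negative parts $u_\pm,v_\pm\ge0$,
\[
(u-v)^2=(|u|-|v|)^2+4u_+v_-+4u_-v_+ .
\]
Let $x,y\in\{0,\dots,2^b\}$ have opposite parities, and take $u=x-2^{b-1}$ and $v=y-2^{b-1}$. Then $|u|,|v|\in\{0,\dots,2^{b-1}\}$ again have opposite parities. After $b$ such steps the remaining square equals $1$. So $(x-y)^2-1$ is a sum of $2b$ products of a nonnegative function of $x$ and a nonnegative function of $y$. Use this on one edge, and apply Lemma~\ref{lem:sos} with $R\le2b+2g$.

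(c) Let $r=2^{\qcorr(P_G)}$. Rescaling \eqref{eq:seed} gives $r\times r$ PSD matrices with $F(a)=\tr(\rho\bigotimes_iA_i(a_i))$ for all legal outputs $a$. We will extend this factorization to a point where $F$ is negative, unless $r$ is large.

Regard $a_i$ as a point of $\mbR^{d_i}$, where $d_i$ is the degree of $i$ in $G$, and let $\phi_i(a_i)$ list its monomials of degree at most $2$. There is a multilinear form $T$ with $F(a)=T(\phi_1(a_1),\dots,\phi_k(a_k))$ for all real $a$. Let $V_i$ be the real span of the pairs $(\phi_i(a_i),A_i(a_i))$ over legal $a_i$. By multilinearity,
\[
T(v_1,\dots,v_k)=\tr\big(\rho\,(X_1\otimes\cdots\otimes X_k)\big)\qquad\text{whenever }(v_i,X_i)\in V_i\text{ for all }i .
\]
Define
\[
S_i=\{a_i\in\mbR^{d_i}:(\phi_i(a_i),Y^\dag Y)\in V_i\text{ for some }Y\in\mathbb C^{r\times r}\}.
\]
Then $S_i$ contains all legal outputs of party $i$, and $F\ge0$ on $S_1\times\cdots\times S_k$.

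The intersection of $S_i$ with a line is the projection of a set defined by quadratic equations in $2r^2+1$ real variables. By Fact~\ref{fact:milnor} it is a union of at most $2\cdot9^{r^2}$ intervals. Its complement in the line is thus a union of at most $C=2\cdot9^{r^2}+1$ disjoint intervals.

Start from the grid of legal outputs of party $i$, and enlarge the range of one coordinate at a time from a parity class to all of $[2^b]$. In any interval, the numbers of even and odd elements of $[2^b]$ differ by at most one. So each step increases the fraction of grid points outside $S_i$ by at most $C/2^b$. In the end, at most a fraction $d_iC/2^b$ of $[2^b]^{d_i}$ lies outside $S_i$.

Now choose $x_e=y_e$ uniformly from $[2^b]$, independently for each edge. Since $G$ has no loop, each $a_i$ is uniform in $[2^b]^{d_i}$. Since $F(a)=-1$, some $a_i$ always lies outside $S_i$. The union bound gives $1\le2gC/2^b$, and hence $r=\Omega(\sqrt b)$.
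\end{proof}

\begin{ThmExact}[Restated]
For every monotone $f$ with values in $[1,\infty)$, there is a $k$-partite distribution $P$ such that $\qcorr(P^\pi)=\Theta(f(\pi))$ for all groupings $\pi$.
\end{ThmExact}
\begin{proof}
Let $P_\tau=P_{G_\tau}$ with $b=\lceil b_02^{f(\tau)}\rceil$, for a large constant $b_0$. By parts (a) and (b), Lemma~\ref{lem:assemble} applies with $f_0=1$. As $G_\pi^\pi$ has no loop, part (c) gives $\qcorr(P_\pi^\pi)\ge f(\pi)/2$.
\end{proof}

\section{Approximate Quantum Correlation Complexity of Multipartite Distributions}

We now prove the results of Subsection~\ref{intro:approx}, starting with the lifting theorem.

\subsection*{Lifting from sum-of-squares degree.}
Fix a graph $G$ and integers $m,L$. The variable $x_e\in\{\pm1\}^{m\times L}$ is a \emph{table}, and $y_e\in[L]^m$ is a list of \emph{pointers}, one for each row. They determine $z_e\in\{\pm1\}^m$ by $z_{e,j}=x_e(j,y_{e,j})$. We call these table entries \emph{selected}, and write $z=(z_e)_{e\in E}$.

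All expectations in this section are uniform. For a function $F\ge0$ of $z$ with $\E F=1$, let $P_F$ be the distribution of $a$ with density $F(z)$ relative to the uniform distribution.

\begin{Thm}\label{thm:qlift}
Let $G$ have no loop, and let $0<\gamma\le1/2$. Suppose that a function $D$ of $z$, with values in $[-1,1]$, satisfies $\E[DF]\le-\gamma$, and that $\E[Dh^2]\ge0$ for every real polynomial $h$ of degree at most $d$ in each $z_e$. Let $Q$ have the form \eqref{eq:seed} with local dimension $r$, and suppose that $\|Q-P_F\|_1\le\gamma/(8k)$. Then, with $K=\max F$ and $\Lambda=rK/\gamma$,
\[
\Lambda^{C}\left(\frac{C\,m\log\Lambda}{\gamma^2L}\right)^{d+1}\ge1,
\]
where $C$ depends only on $k$.
\end{Thm}

\begin{proof}
The state $\rho$ stays fixed. A \emph{system} consists of functions $A_1(a_1),\dots,A_k(a_k)$ whose values are $r\times r$ PSD matrices. Its density is $q(a)=\tr(\rho\bigotimes_iA_i(a_i))$. We call it \emph{$(R,\beta)$-good} if
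\[
\|A_i(a_i)\|\le R\ \text{ for all $i$ and $a_i$},\qquad\E q\le1,\qquad\E[Dq]\le-\beta .
\]
We do not require the $A_i$ to be measurements. Note that $\Lambda\ge2$.

\medskip\noindent\emph{Step 1: a bounded system.}
Rescale the POVMs so that $\E M_i=I$, and let $\rho_i$ be the $i$-th marginal of $\rho$. Call $a_i$ \emph{heavy} if its marginal density $\tr(\rho_iM_i(a_i))$ under $Q$ exceeds $2K$. Its marginal density under $P_F$ is at most $K$. Hence the set $\mathcal H_i$ of heavy outputs satisfies
\[
Q(\mathcal H_i)\le2\big(Q(\mathcal H_i)-P_F(\mathcal H_i)\big)\le\|Q-P_F\|_1\le\gamma/(8k).
\]
Let $\Pi_i$ project onto the eigenspaces of $\rho_i$ with eigenvalue at least $\theta_0=\gamma^2/(64kr)$, and let $\Pi=\bigotimes_i\Pi_i$. Then $1-\tr(\Pi\rho)\le kr\theta_0$, so $\|\rho-\Pi\rho\Pi\|_1\le\gamma/4$.

Put $A_i(a_i)=0$ if $a_i$ is heavy, and $A_i(a_i)=\Pi_iM_i(a_i)\Pi_i$ otherwise. Since $\theta_0\Pi_i\preceq\rho_i$, we have $\|A_i(a_i)\|\le2K/\theta_0$. Also $\E q\le1$, and $\E|q-F|\le\gamma/4+\gamma/8+\gamma/(8k)\le\gamma/2$. So this system is $(\Lambda^{O(1)},\gamma/2)$-good.

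\medskip\noindent\emph{Step 2: making one factor a low-degree square.}
Let $\eta=\gamma/(16k)$. Take an $(R,\beta)$-good system with $R\ge1$ and $\gamma/4\le\beta\le1$, and fix a party $i$. We will replace $A_i$ by $\alpha_i^\dag\alpha_i$, leaving the other factors unchanged, so that
\begin{itemize}
\item the new system is $(8rR^{k+1}/\eta^2,\ \beta-4\eta)$-good, and
\item for each value of the pointers held by $i$, the matrix $\alpha_i$ is a polynomial of degree $O(m\eta^{-2}\log(rR/\eta))$ in the table entries held by $i$.
\end{itemize}

Write $q(a)=\tr(N(a_{-i})A_i(a_i))$, where $N(a_{-i})\succeq0$ is obtained by applying the other factors to $\rho$ and tracing out the other parties. Its trace is at most $R^{k-1}$. With $\theta=\eta/(rR)$, define
\[
\sigma=\E N+\theta I,\qquad
T(a_i)=\sigma^{-1/2}\,\E_{a_{-i}}\big[D(z)N(a_{-i})\big]\,\sigma^{-1/2},\qquad
\Omega(a_i)=\sigma^{1/2}A_i(a_i)\sigma^{1/2}.
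\]
Since $|D|\le1$, the Hermitian matrix $T(a_i)$ has norm at most $1$. Once $a_{-i}$ and the pointers of $i$ are fixed, $D(z)$ depends on at most $gm$ table entries of $i$. So $T$ has degree at most $gm$ in these entries. Furthermore,
\[
\|\Omega\|\le2R^k,\qquad\E\,\tr\,\Omega\le1+\eta,\qquad\E\,\tr(\Omega T)=\E[Dq]\le-\beta .
\]

For $U\subseteq[-1,1]$, let $\nu(U)$ be the expected number of eigenvalues of $T(a_i)$ in $U$. This is a measure of total mass $r$. Put $\nu_0=\nu([-1,-\beta+2\eta])$. Splitting the spectrum of $T$ at $-\beta+2\eta$ gives
\[
-\beta\ge\E\,\tr(\Omega T)\ge-2R^k\nu_0-(\beta-2\eta)(1+\eta)\ge-2R^k\nu_0-\beta+\eta .
\]
Hence $\nu_0\ge\eta/(2R^k)$.

Let $p(\lambda)$ be the probability that the average of $\ell$ independent $\pm1$ variables of mean $\lambda$ is at most $-\beta+5\eta/2$. This is a polynomial of degree at most $\ell$ that maps $[-1,1]$ into $[0,1]$. Put $\delta=\eta/(4\sqrt{rR^k})$. By Hoeffding's inequality, for some $\ell=O(\eta^{-2}\log(1/\delta))$ we have $p\ge1/2$ on $[-1,-\beta+2\eta]$ and $p\le\delta$ on $[-\beta+3\eta,1]$. Therefore
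\[
Z:=\int p^2\,d\nu\ge\frac{\eta}{8R^k},\qquad
\frac1Z\int\lambda\,p(\lambda)^2\,d\nu(\lambda)\le-\beta+3\eta+\frac{2r\delta^2}{Z}\le-\beta+4\eta .
\]
Define $\alpha_i(a_i)=Z^{-1/2}\,p(T(a_i))\,\sigma^{-1/2}$. Its degree is at most $gm\ell$, and $\|\alpha_i^\dag\alpha_i\|\le1/(\theta Z)\le8rR^{k+1}/\eta^2$. The new density $q'$ satisfies
\[
\E q'\le\E\,\tr(\sigma\alpha_i^\dag\alpha_i)=1,\qquad
\E[Dq']=\frac1Z\,\E\,\tr\big(Tp(T)^2\big)\le-\beta+4\eta,
\]
as required.

Apply this to the parties $1,\dots,k$ in turn, starting from Step 1. We obtain an $(R,\gamma/4)$-good system with $R=\Lambda^{O(1)}$. In it, every $A_i$ equals $\alpha_i^\dag\alpha_i$, where $\alpha_i$ has degree at most $\Delta=O(m\gamma^{-2}\log\Lambda)$ in the table entries of $i$.

\medskip\noindent\emph{Step 3: few selected entries matter.}
The density is now $q=\|w\|_F^2$, where $w=(\bigotimes_i\alpha_i)\rho^{1/2}$. For each value $y$ of all the pointers, expand $\alpha_i$ in multilinear monomials of the table entries of $i$. Let $\alpha_i^{\lo}$ be the sum of the terms that contain at most $d$ selected entries, and let $w^{\lo}=(\bigotimes_i\alpha_i^{\lo})\rho^{1/2}$.

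Since $G$ has no loop, the pointers into the tables of $i$ belong to other parties. So they are independent of the coefficients of $\alpha_i$. Any $d+1$ given entries are all selected with probability at most $L^{-(d+1)}$, so each monomial is dropped with probability at most $\xi=(\Delta/L)^{d+1}$. By Parseval's identity,
\[
\E\|\alpha_i-\alpha_i^{\lo}\|_F^2\le\xi rR,\qquad\text{and}\qquad
\E_x\|\alpha_i^{\lo}\|_F^2\le\E_x\|\alpha_i\|_F^2\le rR\quad\text{for every }y .
\]
For fixed $y$, the tables of different parties are independent. Also $\|(\bigotimes_iX_i)\rho^{1/2}\|_F\le\prod_i\|X_i\|_F$ for all matrices $X_i$. Replacing the factors one at a time, we get
\[
\zeta:=\big(\E\|w-w^{\lo}\|_F^2\big)^{1/2}\le k(rR)^{k/2}\sqrt\xi .
\]

Fix $y$ and all unselected table entries. Then $z$ is uniform, and the real and imaginary parts of each entry of $w^{\lo}$ have degree at most $d$ in each $z_e$. Hence $\E[D\|w^{\lo}\|_F^2]\ge0$. Since $\E[Dq]\le-\gamma/4$ and $\E q\le1$, the Cauchy--Schwarz inequality gives
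\[
\gamma/4\le\E\,\big|\|w\|_F^2-\|w^{\lo}\|_F^2\big|\le\zeta(2+\zeta).
\]
So $\zeta\ge\gamma/12$, and therefore $144k^2\gamma^{-2}(rR)^k(\Delta/L)^{d+1}\ge1$. The theorem follows from the bounds on $R$ and $\Delta$.
\end{proof}

\subsection*{The hard distribution.}
Let $m$ be odd and $u_e=\sum_{j=1}^mz_{e,j}$, so that $u_e^2\ge1$. Define
\[
F=\frac{\sum_{e\in E}u_e^2-1}{gm-1},\qquad\gamma=\frac{1}{(gm-1)\,m^{g/2}} .
\]
Then $\E F=1$ and $0\le F\le2m$.

\begin{Prop}\label{prop:approx}
Let $m$ be odd and large, and let $L\ge m^{3g+12}$.
\emph{(a)} If $G$ has a loop, then $\qcorr(P_F)=O(\log L)$.
\emph{(b)} For every $G$, $\qcorr(P_F)=O(m\log L)$.
\emph{(c)} If $G$ has no loop, then $\qcorr_{\gamma/(8k)}(P_F)=\Omega(m\log L)$.
\end{Prop}
\begin{proof}
(a) For a loop $e_0$, the function $\sqrt{u_{e_0}^2-1}$ depends on the output of one party. Every other $u_e=\sum_{j,l}x_e(j,l)\,\mathbf 1[y_{e,j}=l]$ is a sum of $mL$ product functions. Apply Lemma~\ref{lem:sos}.

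(b) Conditioned on $z$ and all pointers, the outputs are independent. So $\rcorr(P_F)\le\lceil gm\log(2L)\rceil$, and Lemma~\ref{lem:sos} applies.

(c) As in \cite{LRS15}, we turn Fact~\ref{fact:knapsack} into a bounded test by interpolation. On the strings in $\{\pm1\}^m$ with $w$ entries equal to $-1$, put
\[
D_0=2^m\binom mw^{-1}\prod_{v\in\{0,\dots,m\}\setminus\{w\}}\frac{m/2-v}{w-v}.
\]
Lagrange's formula gives $\E[D_0h]=h^{\rm sym}(m/2)$ for every $h$. Thus $\E D_0=1$ and $\E[D_0(z_e)u_e^2]=0$. By Fact~\ref{fact:knapsack}, the form $(h,h')\mapsto\E[D_0hh']$ is PSD on polynomials of degree at most $d=(m-1)/2$. Since $\prod_{v=0}^m|m-2v|=(m!!)^2$,
\[
|D_0|=\frac{m!!}{(m-1)!!\,|m-2w|}\le\prod_{v=3,5,\dots,m}\frac v{v-1}\le\prod_{v=3,5,\dots,m}\sqrt{\frac v{v-2}}=\sqrt m .
\]
Let $D(z)=\prod_e\big(D_0(z_e)/\sqrt m\big)$. Then $|D|\le1$ and $\E[DF]=-\gamma$. A tensor product of PSD forms is PSD, so $D$ meets the conditions of Theorem~\ref{thm:qlift}.

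Let $\log r=\qcorr_{\gamma/(8k)}(P_F)$. By part (b), $\log\Lambda=O(m\log L)$. Hence, for large $m$,
\[
\frac{Cm\log\Lambda}{\gamma^2L}=O\Big(\frac{m^{g+4}\log L}{L}\Big)\le L^{-1/2}.
\]
Theorem~\ref{thm:qlift} now gives $\Lambda^C\ge L^{m/4}$. Since $\log\Lambda=\log r+O(\log m)$, we obtain $\log r=\Omega(m\log L)$.
\end{proof}

If we fix $m$ and let $L$ grow, the error $\epsilon=\gamma/(8k)$ is a constant, and the bounds in (a) and (c) differ by a factor $\Omega(m)=\epsilon^{-\Omega(1)}$. This is the constant-error gap mentioned in Subsection~\ref{intro:approx}.

\begin{ThmApprox}[Restated]
There is a constant $c=c(k)$ with the following property. For all large $n$ and every monotone $f$ with values in $[\log n,n]$, there is a $k$-partite distribution $P$ on at most $n^c$ bits such that $\qcorr_\epsilon(P^\pi)=\Theta(f(\pi))$ for all groupings $\pi$ and all $0\le\epsilon\le n^{-c}$.
\end{ThmApprox}
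\begin{proof}
For each $\tau$, choose an odd $m\le n$ with $m\log m=\Theta(f(\tau))$. It is large because $f\ge\log n$. Let $P_\tau$ be $P_F$ on $G_\tau$ with $L=m^{3g+12}$. Then $\log L=O(\log n)$, and both the output length and $8k/\gamma$ are $n^{O(1)}$. By Proposition~\ref{prop:approx}(a,b), Lemma~\ref{lem:assemble} applies with $f_0=\log n$. Part (c), applied to $G_\pi^\pi$, gives the lower bound.
\end{proof}

\subsection*{The largest possible gap.}

\begin{PropNet}[Restated]
Let $q_i$ be the exact quantum correlation complexity of a distribution $P$ across the cut between party $i$ and the others. For every $\epsilon>0$,
\[
\frac1k\,\qcorr_\epsilon(P)\le\rcorr_\epsilon(P)\le1+\sum_{i=1}^k2^{q_i}\log(1+4k/\epsilon).
\]
\end{PropNet}
\begin{proof}
The first inequality follows from Lemma~\ref{lem:sos}. For the second, one side of an optimal seed for the $i$-th cut has dimension at most $2^{q_i/2}$, so the matrix $[P(a_i,a_{-i})]$ has rank at most $2^{q_i}$. The conditional distributions $P(\cdot\,|\,a_i)$ thus lie in the $\ell_1$ unit ball of a space of at most that dimension. By the volume bound, they can be split into at most $(1+4k/\epsilon)^{2^{q_i}}$ clusters of diameter at most $\epsilon/k$.

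Let the channel $\Gamma_i$ resample $a_i$ from its marginal conditioned on its cluster. Then $\|\Gamma_iP-P\|_1\le\epsilon/k$. Channels do not increase distance, so $\|\Gamma_1\cdots\Gamma_kP-P\|_1\le\epsilon$. Under $\Gamma_1\cdots\Gamma_kP$, the outputs are independent given the $k$ clusters.
\end{proof}

\section{Randomized Correlation Complexity of Multipartite Distributions}

It remains to prove the result of Subsection~\ref{intro:classical}.

\subsection*{Lifting for product distributions.}
Let $m$ be a prime and $B=m^{10}$. A \emph{position} is a pair $(e,j)\in E\times[m]$. It has two \emph{blocks} $x_{e,j},y_{e,j}\in\mbF_m^{10}$, held by the tail and the head of $e$, and a value $z_{e,j}=\langle x_{e,j},y_{e,j}\rangle\in\mbF_m$. The uniform distribution on all outputs has entropy $n_0=20gm\log m$. A \emph{subcube distribution} fixes the values of $z$ on a set $J$ of positions and is uniform on the others.

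\begin{Thm}\label{thm:clift}
Let $G$ have no loop and let $m$ be large. Let $Q$ be a distribution under which the outputs of the parties are independent. Then the law of $z$ under $Q$ is within $\ell_1$ distance $O(m^{-2})$ of a mixture of subcube distributions with
\[
\E|J|\le\frac{2\,(n_0-H(Q)+2k)}{\log m}.
\]
\end{Thm}
\begin{proof}
We sample from $Q$ and reveal information about the sample in rounds. Between rounds there is a set $J$ of positions, initially empty, at which both blocks have been revealed. The other blocks are \emph{free}. The outputs will stay independent conditioned on what has been revealed. A distribution of $a_i$ is \emph{dense} if, on every set $I$ of free blocks of party $i$, every assignment has probability at most $B^{-0.9|I|}$.

\medskip\noindent\emph{One round.}
For each party, partition the support of its current distribution as follows. While the remaining set is nonempty and the distribution conditioned on it is not dense, pick a set $I\ne\emptyset$ and an assignment that violate density. The remaining elements with this assignment form the next part, which gets the label $I$. If a nonempty dense set is left, it is the last part and gets the label $\emptyset$.

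Let the $s$-th part have probability $p_s$ and label $I_s$, and put $t_s=\sum_{s'\ge s}p_{s'}$. Then $p_s\ge t_sB^{-0.9|I_s|}$, and $\sum_sp_s\log(1/t_s)\le\int_0^1\log(1/t)\,dt<2$. Therefore
\begin{equation}\label{eq:part}
\sum_sp_s\log(1/p_s)\le0.9\log B\cdot\sum_sp_s|I_s|+2 .
\end{equation}
Reveal, for every party, which part contains its output. This determines the blocks in the labels. If all labels are empty, stop. Otherwise add the positions of these blocks to $J$, reveal the remaining blocks at these positions, and begin a new round. Each revelation conditions on a product event, so independence is preserved. The process stops within $gm+1$ rounds.

\medskip\noindent\emph{The size of $J$.}
Let $\Phi\ge0$ be $\log B$ times the number of free blocks, minus the entropy of the current distribution. Initially $\Phi=n_0-H(Q)$. In a given round, let $S$ be the total size of the revealed labels, and let $U$ be the number of further blocks revealed. The number of free blocks drops by $S+U$. The expected drop in entropy is the entropy of what is revealed, which by \eqref{eq:part} is at most $(0.9\,\E S+\E U)\log B+2k$. As $0.1\log B=\log m$, the expected change of $\Phi$ in the round is at most $2k-\E S\cdot\log m$.

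Let $S^*$ be the sum of $S$ over all rounds. There are at most $S^*+1$ rounds, and at the end $|J|\le S^*$. Summing over the rounds gives
\[
0\le n_0-H(Q)+2k(\E S^*+1)-\E S^*\cdot\log m .
\]
For $\log m\ge4k$, this yields the stated bound on $\E|J|$.

\medskip\noindent\emph{The other positions.}
When the process stops, $z$ is fixed on $J$ and the distribution of every party is dense. Consider a character $\chi(z)=\prod\omega^{c_{e,j}z_{e,j}}$, where $\omega$ is a primitive $m$-th root of unity, the product is over $s\ge1$ positions outside $J$, and all $c_{e,j}\ne0$. Let party $i$ hold $s_i$ of the $2s$ blocks involved. By density, the law of these blocks is a tensor of Euclidean norm at most $B^{-0.45s_i}$.

For $c\ne0$, the matrix $[\omega^{c\langle x,y\rangle}]_{x,y}$ is $\sqrt B$ times a unitary. Absorb the matrix of each position into the tensor of its tail. Then $\E\chi$ is a full contraction of $k$ tensors. Since $G$ has no loop, every index occurs in two different tensors. By Cauchy--Schwarz, contracting two tensors along all their common indices gives a tensor whose norm is at most the product of their norms. Repeating this, we get
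\[
|\E\chi|\le B^{s/2}\prod_iB^{-0.45s_i}=B^{-0.4s}=m^{-4s}.
\]
The sum of these bounds over all nontrivial characters is at most $(1+m^{-3})^{gm}-1=O(m^{-2})$. By Fourier inversion, $z$ is within $O(m^{-2})$ of uniform outside $J$. Averaging over the outcomes of the process completes the proof.
\end{proof}

\subsection*{The hard distribution.}
Let $N_e$ be the number of $j\in[m]$ with $z_{e,j}=0$. Let $P_G$ be proportional to
\begin{equation}\label{eq:classical}
F=\sum_{e\in E}(N_e-1)^2\prod_{e'\ne e}N_{e'}+(g-1)\prod_{e\in E}N_e .
\end{equation}
For one edge this would be $(N-1)^2$, the function underlying \cite{FMP+12}. The test in the next proof is a product of copies of the one used in Razborov's bound for disjointness \cite{Raz92}.

\begin{Prop}\label{prop:classical}
Let $m$ be a large prime.
\emph{(a)} If $G$ has a loop, then $\rcorr(P_G)=O(\log m)$.
\emph{(b)} For every $G$, $\rcorr(P_G)=O(m\log m)$ and $\qcorr(P_G)=O(\log m)$.
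\emph{(c)} There is $\epsilon_0=\epsilon_0(k)>0$ such that, if $G$ has no loop, then $\wyn(P_G)=\Omega(m\log m)$ and $\rcorr_{\epsilon_0}(P_G^{\otimes t})=\Omega(tm\log m)$ for all $t\ge1$.
\end{Prop}
\begin{proof}
Each indicator $\mathbf 1[z_{e,j}=0]$ is a sum of $B$ nonnegative product functions, one for each value of $x_{e,j}$.

(a) Let $e_0$ be a loop. Distribute the last term of \eqref{eq:classical} over the other $g-1$ edges, and use $(N-1)^2+N=N(N-1)+1$. This gives
\[
F=(N_{e_0}-1)^2\prod_{e'\ne e_0}N_{e'}+\sum_{e\ne e_0}\big(N_e(N_e-1)+1\big)\prod_{e'\ne e}N_{e'} .
\]
The factor $(N_{e_0}-1)^2$ depends on the output of one party. Each $N_e$ is a sum of indicators, and $N_e(N_e-1)$ is a sum of products of two indicators. So $F$ is a sum of $m^{O(1)}$ nonnegative product functions.

(b) The first bound holds because there are only $2^{n_0}$ outputs. For the second, an indicator equals its own square. So \eqref{eq:classical} expands into $m^{O(1)}$ squares, each of a sum of $m^{O(1)}$ product functions, and Lemma~\ref{lem:sos} applies.

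(c) Define
\[
D=\prod_{e\in E}\big(\mathbf 1[N_e=1]-\mathbf 1[N_e=0]\big).
\]
We first compute its mean under $P_G$. Under the uniform distribution on outputs, the $N_e$ are independent binomials with $m$ trials and success probability $1/m+O(1/B)$. As $m\to\infty$, both $\E N_e$ and $\E(N_e-1)^2$ tend to $1$, so $\E F\to2g-1$. Also $\Pr[N_e=0]$ and $\Pr[N_e=1]$ both tend to $\exp(-1)$.

On the support of $D$, the function $F$ equals $g-1$ if no $N_e$ is zero, equals $1$ if exactly one is zero, and vanishes otherwise. Hence $\E[DF]\to((g-1)-g)\exp(-g)$. For large $m$ we conclude that
\begin{equation}\label{eq:target}
\E_{P_G}D\le-\gamma,\qquad\text{where }\gamma=\exp(-g)/(2g).
\end{equation}
The density of $P_G$ relative to the uniform distribution is at most $m^{O(1)}$, so also $H(P_G)\ge n_0-O(\log m)$.

Under a subcube distribution, the factors of $D$ are independent. Suppose that $s$ positions of the edge $e$ are fixed. If one of them is fixed to $0$, the factor of $e$ is nonnegative. Otherwise $N_e$ is binomial with parameters $m-s$ and $1/m$, and the factor has mean
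\[
\Big(1-\frac1m\Big)^{m-s-1}\,\frac{1-s}m\ \ge\ -\frac sm .
\]
All the means lie in $[-1,1]$, so $\E D\ge-|J|/m$. By Theorem~\ref{thm:clift}, every product distribution $Q$ satisfies
\begin{equation}\label{eq:product}
\E_QD\ge-\frac{2\,(n_0-H(Q)+2k)}{m\log m}-O(m^{-2}).
\end{equation}

Let $X=(X^1,\dots,X^t)$ have a law within distance $\epsilon\le\gamma/(160g)$ of $P_G^{\otimes t}$. Suppose that the parties' shares of $X$ are independent given $W$. For each copy $s$, \eqref{eq:target} gives $\E D(X^s)\le-\gamma+\epsilon\le-3\gamma/4$. Apply \eqref{eq:product} to the law of $X^s$ given $W$, and average over $W$. For large $m$ this gives
\[
H(X^s\,|\,W)\le n_0-\frac\gamma4\,m\log m .
\]
On the other hand, $H(X)\ge tH(P_G)-\epsilon tn_0-1$, and $\epsilon n_0\le\frac\gamma8m\log m$. Therefore
\[
I(W;X)\ge H(X)-\sum_{s=1}^tH(X^s\,|\,W)\ge t\Big(\frac\gamma8\,m\log m-O(\log m)\Big).
\]
The case $t=1$, $\epsilon=0$ bounds $\wyn(P_G)$. Since $H(W)\ge I(W;X)$, the general case bounds $\rcorr_\epsilon(P_G^{\otimes t})$. Take for $\epsilon_0$ the least value of $\gamma/(160g)$ over $g\le k^2$.
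\end{proof}

\begin{ThmClassical}[Restated]
There is a constant $\epsilon_0=\epsilon_0(k)>0$ with the following property. For all large $n$ and every monotone $f$ with values in $[\log n,n]$, there is a $k$-partite distribution $P$ on $O(n)$ bits such that $\rcorr_\epsilon((P^\pi)^{\otimes t})=\Theta(tf(\pi))$ and $\wyn(P^\pi)=\Theta(f(\pi))$ for all groupings $\pi$, all $t\ge1$ and all $0\le\epsilon\le\epsilon_0$. Moreover, $\qcorr(P)=O(\log n)$.
\end{ThmClassical}
\begin{proof}
For each $\tau$, Bertrand's postulate gives a large prime $m\le n$ with $m\log m=\Theta(f(\tau))$. Let $P_\tau=P_{G_\tau}$ for this $m$, and let $P=\bigotimes_\tau P_\tau$. The total output length is $O(n)$.

By Proposition~\ref{prop:classical}(a,b), Lemma~\ref{lem:assemble} applies with $f_0=\log n$ and gives $\rcorr(P^\pi)=O(f(\pi))$. This implies the upper bounds for $t$ copies and for $\wyn$. Part (c), applied to $G_\pi^\pi$, gives both lower bounds. Finally, part (b) and subadditivity give $\qcorr(P)=O(\log n)$.
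\end{proof}

\end{document}
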